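# ON THE CONTINUUM LIMIT OF THE LANCZOS AND THE BLOCK-LANCZOS METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequences of symmetric matrices whose lowest eigenvalues converge, whose norms $\Lambda$ tend to infinity, and whose spectra satisfy growth and density conditions. In exact arithmetic, with a Gaussian starting block of fixed size, the Krylov subspace after $t\sqrt\Lambda/2$ steps converges in probability to the space swept out in time $t$ by a wave equation, for all but countably many $t$. This gives the limits of the actual errors of the eigenelements. For the single vector method we also find the true rate of convergence, assuming a Weyl law with remainder and polynomially separated eigenvalues.

The hypotheses are verified for difference approximations of $-\operatorname{div}(a\nabla)+V$ on every bounded Lipschitz domain in dimension $d\ge2$, with $a$ Lipschitz, provided that $V$ contains an arbitrarily small random term. For such matrices of order $N$, the single vector method reaches accuracy $\varepsilon$ after $(C_*+o(1))N^{1/d}(\log 1/\varepsilon)^{1-1/d}$ steps, in probability, when $\varepsilon\to0$ and $\log(1/\varepsilon)\le N^\varrho$ with $\varrho<1$. The constant $C_*$ is explicit and involves no eigenvalue gap.

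## 1. Introduction.

Let $A$ be a real symmetric matrix of order $N$, with eigenvalues $\lambda_1\le\cdots\le\lambda_N$ and orthonormal eigenvectors $\phi_j$. Given an $N\times r$ matrix $U_0$, the Lanczos method ($r=1$) and its block version [8] compute the Ritz pairs $\lambda_i^{(n)},\phi_i^{(n)}$ of $A$ on
$$E_n=\operatorname{range}[U_0,AU_0,\dots,A^{n-1}U_0].$$
Arithmetic is exact throughout.

Building on Kaniel [10] and Paige [17], Saad [20] reduced the analysis of both methods to the angle $\theta(\phi_i,E_n)$, which he bounded by Chebyshev polynomials. To let $n$ tend to infinity, he replaced $A$ by a compact operator. He also observed that the bounds often lie far above the true errors.

We ask what the true errors are when $N$ is large. For discretized differential operators a compact operator is not the right limit, because the norm grows and the relative gaps close. For a second order problem in $d$ dimensions with a random start, the classical bounds give $O(N^{1/d}\log(N/\varepsilon))$ steps, with a constant governed by a gap.

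We show that the right limit is a wave equation. Put $\delta=2/\sqrt{\lambda_N}$, the stability limit of the leapfrog scheme for $w''+Aw=0$. Under the hypotheses of § 2.1, $E_n$ behaves like the space spanned up to time $n\delta$ by the waves issued from the columns of $U_0$. The angles, the Ritz values and the rescaled numbers of steps therefore have limits (Theorems 1, 2 and 4). That $E_n$ contains approximations of these waves is easy. The main point is that it contains asymptotically nothing else.

Under a Weyl law and a separation condition we then determine the rate for $r=1$ (Theorem 3). For example, take the five-point scheme for $-\Delta+V$ on any bounded Lipschitz plane domain, with a small random term in $V$ and a Gaussian start. For each fixed $i$,
$$\sin\theta(\phi_i,\phi_i^{(n)})=\exp\Big(-(1+o(1))\frac{\pi n^2}{4N}\Big)\tag{1.1}$$
in probability, when $n/\sqrt N\to\infty$ and $n\le N^\varrho$, $\varrho<1$. The shape of the domain, the potential and the gaps do not appear.

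The earlier work falls into three groups.

- *Bounds.* Li [14] showed that the Chebyshev bounds are sharp on special spectra. Random starts are treated in [11], [23], and small random blocks in [3], [21]. These papers do not give the limit of the error on the scale considered here.
- *Potential theory.* Kuijlaars [12] and Beckermann and Kuijlaars [1], using Rakhmanov's theorem [18], describe convergence when $n$ is proportional to $N$ and errors have size $e^{-cN}$. The exponent in Theorem 3 is the one their formulas suggest as $n/N\to0$, and its proof uses the measures of [2], [18]. Their errors $e^{o(N)}$, however, hide all accuracies that are fixed or polynomial in $N$.
- *Scaling limits.* For Gaussian and Wigner matrices the Lanczos matrix converges to the stochastic Airy operator [19], [13]. Those proofs rest on the random matrix structure, whereas Theorem 1 is deterministic. Entire functions arise as local limits of polynomials in Lubinsky [15], whose normal family argument we borrow, and in [7]. Our limit spaces are those of Krein's theory [6]. The reading of Krylov vectors as discrete waves is used in [5], [24].

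The single vector method is treated in § 2 and the block method in § 3. In § 4 the hypotheses are verified for elliptic difference operators.

## 2. The Lanczos method, limit and rate of convergence.

### 2.1. Notation.

We consider a sequence of pairs $(A,U_0)$ with $r$ fixed, and do not write its index. Limits are taken along the sequence, and the positive constants $C,c$ do not depend on its member. "Eventually" means for all but finitely many members. Since a shift does not change $E_n$, we suppose $\lambda_1\ge1$. We set
$$\Lambda=\lambda_N\to\infty,\qquad\delta=2/\sqrt\Lambda,\qquad g_j=U_0^T\phi_j\in\mathbf R^r.$$

Identify $\phi_j$ with the unit vector $e_j$ of $\ell^2$. Then $E_n$ consists of the vectors
$$u[p]=(g_j\cdot p(\lambda_j))_{j\le N},$$
where $p$ is a polynomial of degree less than $n$ with coefficients in $\mathbf R^r$. The orthogonal projection on $E_n$ is $\pi_n$.

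In the following hypotheses $q>0$ is any fixed exponent.

**(H1)** $\lambda_j\to\mu_j$ for each $j$, and $j\le C\lambda_j^q$.

**(H2)** There is $b\in(0,1)$ with this property. For every $\eta>0$ there is $R$ such that, whenever $R\le\lambda\le(1-\eta)\Lambda$, the interval $[\lambda,\lambda+\lambda^b]$ contains at least $\sqrt\lambda$ eigenvalues whose mutual distances are at least $\lambda^{-q}$.

**(H3)** $g_j\to\bar g_j$ for each $j$, and $c\lambda_j^{-q}\le\|g_j\|\le C\lambda_j^q$.

A *Gaussian start* has independent standard normal entries. By rotation invariance we may realize it by taking $g_j=\bar g_j$, one fixed sequence of independent standard normal vectors. Given (H1), condition (H3) then holds almost surely, with a larger $q$, by the Borel–Cantelli lemma.

Let $H=\operatorname{diag}(\mu_j)$. Let $\mathcal F_t$ be the set of entire functions $f$ of the form
$$f(x^2)=\int v(s)\cos(sx)\,ds,\qquad v\in C_c^\infty((-t,t);\mathbf R^r)\ \text{even}.\tag{2.1}$$
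By the Paley–Wiener theorem, this means that $f(x^2)$ has exponential type less than $t$, and is real and rapidly decreasing on the real axis. Put
$$\bar u[f]=(\bar g_j\cdot f(\mu_j))_{j\ge1},\qquad\mathcal U_t=\{\bar u[f]:f\in\mathcal F_t\}.$$
Let $W_t$ be the closure of $\mathcal U_t$ in $\ell^2$, and $\Pi_t$ the orthogonal projection on it. Thus $W_t$ is the closed span of the time averages, up to time $t$, of the $r$ solutions of
$$w''+Hw=0,\qquad w(0)=(\bar g_{jk})_{j\ge1},\qquad w'(0)=0\qquad(1\le k\le r).$$

Let $\mathcal D$ be the Hilbert space with squared norm $\sum\mu_ju_j^2$, and $V_t$ the closure of $\mathcal U_t$ in $\mathcal D$. We call $t>0$ *regular* if $W_t=\bigcap_{t'>t}W_{t'}$ and $V_t=\bigcap_{t'>t}V_{t'}$. Every other $t$ is a jump of the bounded monotone function
$$\sum_j2^{-j}\big(\operatorname{dist}(e_j,W_t)^2+\mu_j^{-1}\operatorname{dist}_{\mathcal D}(e_j,V_t)^2\big).\tag{2.2}$$
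So all but countably many $t$ are regular.

Finally we need a multiplier of Ingham's type [9]. Let
$$m(x)=\prod_{k\ge2}\frac{\sin a_kx}{a_kx},\qquad a_k=\frac{c}{k\log^2k},\qquad\sum a_k=1.$$
It has type at most 1, and $m(0)=1$. On the real axis $|m|\le1$, and counting the factors with $a_k|x|\ge e$ gives $|m(x)|\le C_s\exp(-|x|^s)$ for every $s<1$.

Put $m_\eta(\lambda)=m(\eta\sqrt\lambda)$. The operator $m_\eta(H)$ maps $\mathcal U_t$ into $\mathcal U_{t+\eta}$ and is bounded from $\ell^2$ to $\mathcal D$. As $\eta\to0$ it tends strongly to the identity in both spaces. Hence
$$W_t\cap\mathcal D=V_t\quad\text{for regular }t.\tag{2.3}$$

### 2.2. The basic limit theorem.

**THEOREM 1.** *Let $r=1$ and assume* (H1)–(H3). *If $t$ is regular and $n=\lfloor t/\delta\rfloor$, then $\pi_n\to\Pi_t$ strongly. In particular, for every $i$,*
$$\sin\theta(\phi_i,E_n)\to s_i(t):=\operatorname{dist}(e_i,W_t).$$

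Three lemmas are needed. Only the first uses $r=1$, and with § 3 in mind we write the other proofs of §§ 2.2 and 2.3 for any $r$. Fix exponents
$$b<\beta<1,\qquad\beta/2<\gamma_1<\gamma_2<1/2.$$

**LEMMA 1.** *Let $r=1$. For every $\eta>0$ there is $R$ such that, for all polynomials $p$ and $R\le\lambda\le(1-\eta)\Lambda$,*
$$\|p(\lambda)\|\le e^{\lambda^{\gamma_2}}\|u[p]\|+e^{-\lambda^{\gamma_1}}\max_{|z-\lambda|\le\lambda^\beta}\|p(z)\|.\tag{2.4}$$

*Proof.* Interpolate $p$ at $M=\lceil\lambda^{\gamma_1}\rceil$ of the eigenvalues $y_j$ supplied by (H2). By Lagrange's formula and (H3), the interpolant at $\lambda$ has modulus at most $CM\lambda^{(b+q)M+q}\|u[p]\|$. The remainder is
$$\frac1{2\pi i}\oint_{|z-\lambda|=\lambda^\beta}\frac{p(z)}{z-\lambda}\prod_j\frac{\lambda-y_j}{z-y_j}\,dz,$$
and the product has modulus at most $(2\lambda^{b-\beta})^M$. For large $R$ this gives (2.4). ∎

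**LEMMA 2.** *Assume the conclusion of Lemma 1. Let $t>0$, $0<\eta<1/4$ and $t_\eta=t/\sqrt{1-2\eta}$. There are $R,C$ such that, eventually, every $p$ of degree at most $t/\delta$ satisfies*
$$\|p(\lambda)\|\le2\|u[p]\|\,e^{\lambda^{\gamma_2}}\qquad(R\le\lambda\le(1-\eta)\Lambda),\tag{2.5}$$
$$\|p(z)\|\le C\|u[p]\|\exp\big(t_\eta|z|^{1/2}+C|z|^{\gamma_2}\big)\qquad(z\in\mathbf C).\tag{2.6}$$

*Proof.* Let $J=[R,(1-\eta)\Lambda]$ and $L=\max_{\lambda\in J}\|p(\lambda)\|e^{-\lambda^{\gamma_2}}$. The Green function of the complement of an interval $J=[y,y']$, with pole at infinity, satisfies
$$\mathfrak g_J(z)=\operatorname{arccosh}\frac{|z-y|+|z-y'|}{|J|}\le2\sqrt{\operatorname{dist}(z,J)/|J|}.\tag{2.7}$$
Let $\omega_z$ be the harmonic measure on $J$ seen from $z$. Since $\log\|p\|$ is subharmonic,
$$\log\|p(z)\|\le\log L+\frac t\delta\,\mathfrak g_J(z)+\int_J\zeta^{\gamma_2}\,d\omega_z(\zeta).$$

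Fix $\lambda\in J$. If $J$ has points at distance more than $s$ from $\lambda$, it contains a radius of the disk with center $\lambda$ and radius $s$. Comparison with this slit disk gives
$$\omega_z\{|\zeta-\lambda|>s\}\le C\sqrt{|z-\lambda|/s}.$$
Now $\zeta^{\gamma_2}\le\lambda^{\gamma_2}+|\zeta-\lambda|^{\gamma_2}$ and $\gamma_2<1/2$. Eventually $|J|\ge(1-2\eta)\Lambda$, and therefore
$$\log\|p(z)\|\le\log L+\lambda^{\gamma_2}+t_\eta|z-\lambda|^{1/2}+C|z-\lambda|^{\gamma_2},\tag{2.8}$$
where $C$ depends only on $\gamma_2$.

Take for $\lambda$ a point where $L$ is attained, and insert (2.8) in (2.4):
$$L\le\|u[p]\|+L\exp\big(-\lambda^{\gamma_1}+(t_\eta+C)\lambda^{\beta/2}\big).$$
For $R$ large the exponential is at most $1/2$, which proves (2.5). Then (2.8) with $\lambda=R$ gives (2.6). ∎

**LEMMA 3.** *For $f\in\mathcal F_t$ there are polynomials $p$, eventually of degree less than $\lfloor t/\delta\rfloor$, such that $p\to f$ locally uniformly on $[1,\infty)$ and*
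$$u[p]\to\bar u[f],\qquad Au[p]\to H\bar u[f]\quad\text{in }\ell^2.$$
*For $f=m_\eta$ one can take $\deg p\le\eta/\delta$, with $|p(\lambda)|\le C_{\sigma}\exp(-\lambda^{\sigma})$ on $[1,\Lambda]$ for every $\sigma<1/2$.*

*Proof.* With $v$ as in (2.1) and $T_k$ the Chebyshev polynomials, set
$$p(\lambda)=\delta\sum_{k\in\mathbf Z}v(k\delta)\,T_{|k|}(1-\delta^2\lambda/2).$$
Write $1-\delta^2\lambda/2=\cos\delta x$ with $0\le x\le\pi/\delta$. Then $x\ge\sqrt\lambda$, and $x\to\sqrt\lambda$ locally uniformly. Poisson's summation formula gives
$$p(\lambda)=\sum_{l\in\mathbf Z}f\big((x+2\pi l/\delta)^2\big).$$
For $l\ne0$ we have $|x+2\pi l/\delta|\ge|l|\pi/\delta\ge|l|x$. Hence $p\to f$, and $\|p(\lambda)\|\le C_k\lambda^{-k}$ on $[1,\Lambda]$ for every $k$. The same estimate gives the bound stated for $m_\eta$. The two limits in $\ell^2$ follow from (H1), (H3) and dominated convergence. ∎

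*Proof of Theorem 1.* We first show that every weak limit point $u$ of a bounded sequence $u[p]\in E_n$ lies in $W_t$.

Fix $\eta$. By (2.6), a further subsequence of the $p$ converges locally uniformly to an entire function $f$, and $u_j=\bar g_j\cdot f(\mu_j)$. The function $f(x^2)$ has type at most $t_\eta$. By (2.5) it is $O(\exp|x|^{2\gamma_2})$ on the real axis. Hence $m_{\eta'}f\in\mathcal F_{t'}$ whenever $t'>t_\eta+\eta'$, so that $m_{\eta'}(H)u\in W_{t'}$. Letting $\eta'$ and then $\eta$ tend to zero, we obtain $u\in\bigcap_{t'>t}W_{t'}=W_t$.

Now let $y\in\ell^2$, and let $u$ be a weak limit point of $\pi_ny$. Then $u\in W_t$, and Lemma 3 shows that $y-u\perp\mathcal U_t$. So $\pi_ny$ converges weakly to $\Pi_ty$. The convergence is strong because $\|\pi_ny\|^2=(\pi_ny,y)\to\|\Pi_ty\|^2$. ∎

*Remarks.*

1. The limit depends only on the $\mu_j$ and the $\bar g_j$. Two discretizations which have the same limit data and satisfy the hypotheses have the same limiting errors, as functions of $n\delta$.

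2. Some condition such as (H2) is necessary. Appending the single eigenvalue $4\Lambda$ halves $\delta$. The factor $1-\lambda/(4\Lambda)$ removes this eigenvalue, so the limit at time $t$ then contains $W_{2t}$.

### 2.3. Limits of the eigenelements and of the number of steps.

The form $\sum\mu_ju_j^2$ on $V_t$ defines a selfadjoint operator $H_t$ in $W_t$, with compact inverse. Denote its eigenvalues by $\mu_1(t)\le\mu_2(t)\le\cdots$.

There are infinitely many. Indeed, choose $\eta<t$ so that $m_\eta$ vanishes at no $\mu_j$, and multiply $m_\eta$ by polynomials. This shows that

(2.9) *the values of $f\in\mathcal F_t$ at finitely many distinct $\mu_j$ can be prescribed.*

For $0<\varepsilon<1$ put
$$n_i(\varepsilon)=\min\{n:\sin\theta(\phi_i,E_n)\le\varepsilon\},\qquad\tau_i(\varepsilon)=\inf\{t>0:s_i(t)\le\varepsilon\}.$$

**THEOREM 2.** *Let $r=1$ and assume* (H1)–(H3).

(a) *If $t$ is regular and $n=\lfloor t/\delta\rfloor$, then $\lambda_i^{(n)}\to\mu_i(t)$ for every $i$. If $\mu_i(t)$ is simple, $\phi_i^{(n)}$ converges up to sign to the corresponding eigenvector of $H_t$.*

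(b) *If $\mu_i$ is simple, then $s_i(t)$ is positive, strictly decreasing, and tends to zero as $t\to\infty$. Moreover $\delta\,n_i(\varepsilon)\to\tau_i(\varepsilon)<\infty$ for every $\varepsilon\in(0,1)$.*

*Proof.* (a) Let $Y_n=(\pi_nA_{|E_n})^{-1}\pi_n$ and $Y=H_t^{-1}\Pi_t$. Let $y$ converge weakly to $\bar y$, and put $z=Y_ny$. Then $(z,Au)=(y,u)$ for all $u\in E_n$. In particular $(Az,z)$ is bounded, so by (H1) the $z$ form a precompact set in $\ell^2$.

By the proof of Theorem 1 and (2.3), any limit point $\bar z$ lies in $W_t\cap\mathcal D=V_t$. Lemma 3 gives $(\bar z,Hu)=(\bar y,u)$ for $u\in\mathcal U_t$, that is, $\bar z=Y\bar y$. Thus $Y_n-Y$ sends weakly convergent sequences to strongly null ones. Hence $\|Y_n-Y\|\to0$, which implies (a).

(b) We use only that the $\bar g_j$ with $\mu_j=\mu_i$ are linearly independent.

● *Limit zero.* Choose $v\in\mathbf R^r$ with $\bar g_i\cdot v=1$ and $\bar g_j\cdot v=0$ for the other such $j$. Put
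$$f(x^2)=\big[m(T(x-\sqrt{\mu_i}))+m(T(x+\sqrt{\mu_i}))\big]v.$$
Then $f\in\mathcal F_{T+1}$, and $\bar u[f]\to e_i$ as $T\to\infty$.

● *Positivity.* Apply (2.6) to the polynomials of Lemma 3 and use Vitali's theorem. This gives
$$\max_{|z-\mu_i|=1}\|\tilde f(z)\|\le C\|\bar u[\tilde f]\|\qquad\text{for all }\tilde f\in\mathcal F_{t+1}.$$
For $f\in\mathcal F_t$ take $\tilde f=(z-\mu_i)m_\eta f$, where $\eta<1$ and $m_\eta(\mu_i)\ne0$. The operator $(H-\mu_i)m_\eta(H)$ is bounded and annihilates $e_i$. The maximum principle therefore gives $|(\bar u[f],e_i)|\le C\|\bar u[f]-e_i\|$. Hence $e_i\notin W_t$.

● *Strict decrease.* Suppose $s_i(t)=s_i(t')$ with $t<t'$, so that $u=\Pi_te_i=\Pi_{t'}e_i$. For $|s|<t'-t$ we have $\cos(s\sqrt H)u\in W_{t'}$, and this vector is orthogonal to $e_i-u$. Thus
$$\sum_ju_j^2\cos(s\sqrt{\mu_j})=u_i\cos(s\sqrt{\mu_i}).$$
A positive measure whose Fourier transform is smooth near zero has finite moments. Differentiating, we get $\sum u_j^2\mu_j^k=u_i\mu_i^k$ for $k=0,1,2$, and so $\sum u_j^2(\mu_j-\mu_i)^2=0$.

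Hence $e_i-u$ lies in the eigenspace of $\mu_i$ and is orthogonal to $W_t$. By (2.9), $W_t$ projects onto that eigenspace. So $u=e_i$, contrary to positivity.

Finally, $s_i(t)>\varepsilon$ for $t<\tau_i(\varepsilon)$ and $s_i(t)<\varepsilon$ for $t>\tau_i(\varepsilon)$. Applying Theorem 1 at regular points on either side completes the proof. ∎

### 2.4. The true rate of convergence.

Let $\mathcal N(\lambda)$ be the number of eigenvalues not exceeding $\lambda$. We now assume a uniform Weyl law.

**(H4)** There are $d>1$, $\kappa>0$ and $0<\alpha\le1/4$ such that:

(a) $|\mathcal N(\lambda)-\kappa\lambda^{d/2}|\le C\lambda^{d/2}(\lambda^{-\alpha}+\lambda/\Lambda)$ for $1\le\lambda\le\Lambda$.

(b) For every $\eta>0$ there are $R,c$ such that each interval $(\lambda,\lambda+\ell]\subset[R,(1-\eta)\Lambda]$ with $\lambda^{1-\alpha/2}\le\ell\le\lambda$ contains at least $c\,\ell\lambda^{d/2-1}$ eigenvalues.

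(c) $\lambda_{j+1}-\lambda_j\ge c\lambda_{j+1}^{-q}$.

This implies (H2), with $b$ close to 1 and a larger $q$. It also implies $N\asymp\Lambda^{d/2}$. Define
$$K=\frac{2\sqrt\pi\,\Gamma(d/2+1)}{\Gamma((d+1)/2)}\,\kappa,\qquad B(t)=(t/K)^{2/(d-1)},$$
$$G(t)=\int_0^t\sqrt{B(s)}\,ds=\frac{d-1}d\,K^{-1/(d-1)}\,t^{d/(d-1)}.$$

**THEOREM 3.** *Let $r=1$, assume* (H1), (H3), (H4), *and fix $i$ and $\varrho<1$. If $n\delta\to\infty$ and $n\le N^\varrho$, then each of*
$$\sin\theta(\phi_i,E_n),\qquad\sin\theta(\phi_i,\phi_i^{(n)}),\qquad(\lambda_i^{(n)}-\lambda_i)^{1/2}$$
*equals $\exp(-(1+o(1))G(n\delta))$. Consequently, if $\varepsilon\to0$ and $\log(1/\varepsilon)\le N^\varrho$,*
$$\delta\,n_i(\varepsilon)\sim K^{1/d}\Big(\frac d{d-1}\log\frac1\varepsilon\Big)^{1-1/d}.\tag{2.10}$$

One construction yields both the upper and the lower bound.

**LEMMA 4.** *Let $t\to\infty$ with $B=B(t)\le\Lambda^{1-2\alpha_0}$, where $0<\alpha_0\le\alpha$. Fix $0\le\eta<1$ and put $\Lambda'=(1-\eta)\Lambda$. There is a set $Z\subset[1,\Lambda']$ of $(1+o(1))\,t\sqrt{\Lambda'}/2$ points, equal to the spectrum on $[1,B]$, with the following properties. For some fixed $\sigma<1/2$ and some $G'\sim G(t)$, the polynomial $P(z)=\prod_{\zeta\in Z}(1-z/\zeta)$ satisfies:*

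(i) $\log|P'(\lambda_i)|=O(t)$ *for each fixed $i$.*

(ii) $\log|P(y)|\le-G'+Cty^\sigma\log2y$ *for $B\le y\le\Lambda'$.*

(iii) *If $\eta>0$, then $Z$ consists of eigenvalues, and $\log|P'(y)|\ge-G'-Cty^\sigma\log2y$ for $y\in Z$.*

*Proof.*

1. *A comparison measure.* Let $\nu_s$ be the arcsine probability measure of $J_s=[B(s),\Lambda']$, and put $\nu=\frac12\sqrt{\Lambda'}\int_0^t\nu_s\,ds$. Its density is
$$\nu'(\lambda)=\frac{(1-\lambda/\Lambda')^{-1/2}}{2\pi}\int_{\{s\le t:\,B(s)<\lambda\}}\frac{ds}{\sqrt{\lambda-B(s)}}.$$
The constant $K$ is chosen so that $\frac1\pi\int_0^\infty(\lambda-B(s))_+^{1/2}ds=\kappa\lambda^{d/2}$. Hence
$$\nu'(\lambda)\le(1-\lambda/\Lambda')^{-1/2}(\kappa\lambda^{d/2})',\quad\text{with equality for }\lambda\le B.\tag{2.11}$$
Also $\nu(I)\le Ct\sqrt{|I|}$ for every interval $I$. The potential of $\nu$ is
$$U(z)=\int\log|1-z/\lambda|\,d\nu(\lambda)=-G'+\frac{\sqrt{\Lambda'}}2\int_0^t\mathfrak g_{J_s}(z)\,ds,\tag{2.12}$$
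where $G'=\sqrt{\Lambda'}\int_0^t\operatorname{artanh}\sqrt{B(s)/\Lambda'}\,ds\sim G(t)$.

2. *Choice of $Z$.* Fix $0<\alpha_1<\alpha_0\min(1/2,d-1)$ and let $\sigma=(1-\alpha_1)/2$. Cut $(B,\Lambda']$ into intervals $I=(\lambda,\lambda+\ell]$ with $\lambda^{1-\alpha_1}\le\ell\le3\lambda^{1-\alpha_1}$. If $\eta=0$, take any $\lceil\nu(I)\rceil$ points from each $I$. If $\eta>0$, take $\lceil\nu(I)\rceil$ eigenvalues from $I$, or all of them if there are fewer.

The shortage is at most $1+C\lambda^{-\alpha_1}\nu(I)$. For $\lambda\le\Lambda^{1-\alpha_0}$ this follows from (2.11) and (H4a), whose error is then $O(\lambda^{d/2-\alpha_0})$. For larger $\lambda$ there is eventually no shortage, since (H4b) supplies $c\lambda^{d/2-\alpha_1}$ eigenvalues while
$$\nu(I)\le Ct\lambda^\sigma\le C\lambda^{(d-\alpha_1)/2}\Lambda^{-\alpha_0(d-1)/2}.$$

Let $D(y)=\#(Z\cap[0,y])-\nu([0,y])$. Use (H4a) and (2.11) on $[0,B]$, and sum over the $O(y^{\alpha_1})$ intervals between $B$ and $y$. This gives $|D(y)|\le Cty^\sigma$ for all $y>0$.

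The number of points of $Z$ follows. So does the bound $\sum_Z1/\zeta\le Ct$, which together with (H4c) proves (i).

3. *Estimates of $P$.* Let $z=y+iv$ with $y\ge1$ and $0<v\le1$. Integration by parts gives
$$\big|\log|P(z)|-U(z)\big|\le\int_0^\infty\frac{|D(\lambda)|\,|z|}{\lambda\,|\lambda-z|}\,d\lambda\le Cty^\sigma\log(2y/v).\tag{2.13}$$
For (ii), note that $|P(y)|\le|P(y+i)|$, and that $U(y+i)\le-G'+Ct$ by (2.7) and (2.12).

For (iii), take $v=y^{-q}$. By (H4c), $\sum_{\zeta\ne y}(y-\zeta)^{-2}\le C(y^{2q}+t)$. Therefore
$$|P(y+iv)|=v|P'(y)|\prod_{\zeta\ne y}\Big(1+\frac{v^2}{(y-\zeta)^2}\Big)^{1/2}\le e^{Ct}|P'(y)|.$$
Since $U\ge-G'$, (2.13) gives (iii). ∎

*Proof of Theorem 3.* Fix a small $\eta>0$. Below, $t$ is a constant multiple of $n\delta$. Thus $t=o(G(t))$, and $n\le N^\varrho$ gives the condition on $B$ in Lemma 4.

Let $Q$ be the $\lceil t\rceil$th power of the polynomial attached to $m_\eta$ by Lemma 3. Then $\deg Q\le\eta\lceil t\rceil/\delta$ and $|Q(\lambda_j)|\ge e^{-Ct}$ for $j\le i$. Using Lemma 3 with an exponent larger than $\sigma$, we also have
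$$|Q(y)|\exp(Cty^\sigma\log2y)\le\exp(C't-ty^\sigma)\qquad(1\le y\le\Lambda).\tag{2.14}$$

● *Upper bound.* Apply Lemma 4 with $\Lambda'=\Lambda$ and $t=n\delta/(1+2\eta)$. For $j\le i$, the polynomial $QP/(z-\lambda_j)$ has degree less than $n$ and vanishes at the other eigenvalues in $[1,B]$. By (i), (ii) and (2.14), $E_n$ contains a vector $\phi_j+\rho_j$, where $\rho_j$ involves only eigenvalues above $B$ and
$$(A\rho_j,\rho_j)^{1/2}\le e^{-G'+Ct}.\tag{2.15}$$

● *Lower bound.* Apply Lemma 4 with $\Lambda'=(1-\eta)\Lambda$ and $t=n\delta/(1-3\eta)$. If $\deg p<n$, then $\deg(pQ)\le\#Z-2$, so that $\sum_{\zeta\in Z}p(\zeta)Q(\zeta)/P'(\zeta)=0$. Define
$$y_j=\frac{Q(\lambda_j)}{g_jP'(\lambda_j)}\ \text{ for }\lambda_j\in Z,\qquad y_j=0\ \text{ otherwise}.$$
Then $y\perp E_n$. By (i), (iii) and (2.14),
$$\sin\theta(\phi_i,E_n)\ge|y_i|/\|y\|\ge e^{-G'-Ct}.$$
As $\eta$ is arbitrary, this proves the assertion on $\theta(\phi_i,E_n)$. Inverting $G$ gives (2.10).

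● *Ritz pairs.* We may now replace the right side of (2.15) by $\epsilon=\exp(-(1-o(1))G(n\delta))$. The minimax principle gives $\lambda_j^{(n)}-\lambda_j\le C\epsilon^2$ for $j\le i$. Put $\epsilon_j=\sin\theta(\phi_j,\phi_j^{(n)})$. Paige's inequality [20, (2.30)] reads
$$(\lambda_{j+1}-\lambda_j)\epsilon_j^2\le\lambda_j^{(n)}-\lambda_j+\sum_{k<j}(\lambda_{j+1}-\lambda_k)\epsilon_k^2.$$
It gives $\epsilon_j\le C\epsilon$, while $\epsilon_i\ge\sin\theta(\phi_i,E_n)$.

It remains to bound $\lambda_i^{(n)}-\lambda_i$ from below. With suitable signs, $z_j=\phi_j^{(n)}-\phi_j$ satisfies
$$(Az_j,z_j)=\lambda_j^{(n)}-\lambda_j+\lambda_j\|z_j\|^2=O(\epsilon^2).$$
For $j<i$, the relation $(\phi_i^{(n)},(A-\lambda_i)\phi_j^{(n)})=0$ becomes
$$(\lambda_i-\lambda_j)(\phi_i^{(n)},\phi_j)=(z_i,(A-\lambda_i)z_j)=O(\epsilon^2).$$
Hence $\lambda_i^{(n)}-\lambda_i=\sum_j(\lambda_j-\lambda_i)(\phi_i^{(n)},\phi_j)^2\ge c\epsilon_i^2-C\epsilon^4$, and the last term is negligible. ∎

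## 3. The block-Lanczos method, limit of the errors.

**THEOREM 4.** *Assume* (H1) *and* (H2), *and take a Gaussian start of any fixed block size $r$, realized as in § 2.1. For all $t$ outside a countable set, the limits in Theorems 1 and 2*(a) *hold in probability. If $\mu_i$ has multiplicity at most $r$, then $s_i$ almost surely has the properties in Theorem 2*(b), *and $\delta\,n_i(\varepsilon)\to\tau_i(\varepsilon)$ in probability for every $\varepsilon\in(0,1)$.*

The difficulty is that each eigenvalue now reveals only one component, $g_j\cdot p(\lambda_j)$, of the vector $p(\lambda_j)$. The next lemma replaces Lemma 1.

**LEMMA 5.** *For a Gaussian start and any $\eta>0$, the probability that* (2.4) *holds for all $p$ and all $\lambda\in[R,(1-\eta)\Lambda]$ tends to 1 as $R\to\infty$, uniformly along the sequence.*

*Proof.* Let $k\le(1-\eta)\Lambda$ be a large integer and $M=\lceil k^{\gamma_1}\rceil$. Take $rM$ of the eigenvalues supplied by (H2) in $[k,k+k^b]$. In the variable $y=(z-k)/k^b$ they become points $y_j\in[0,1]$, with mutual distances at least $k^{-q-1}$.

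Let $\mathcal Ip$ be the vector polynomial of degree less than $M$ such that $g_j\cdot\mathcal Ip=g_j\cdot p$ at each $y_j$. The matrix $\mathcal V$ of this interpolation problem has entries $g_{jc}y_j^l$, with columns indexed by $0\le l<M$ and $1\le c\le r$.

1. *The determinant.* Let $\Delta(S)$ be the absolute Vandermonde determinant of a set $S$ of nodes. Laplace's expansion gives
$$\det\mathcal V=\sum\pm\prod_{c=1}^r\Big(\Delta(S_c)\prod_{j\in S_c}g_{jc}\Big),$$
summed over the partitions of the nodes into $r$ sets of size $M$. Let $\Delta_*$ be the largest value of $\prod_c\Delta(S_c)$.

For a standard normal $g$ and real $x,x'$ we have
$$\mathbf E|xg+x'|^{-1/2}\le|x|^{-1/2}\,\mathbf E|g|^{-1/2}\le2|x|^{-1/2}.$$
Apply this successively to the $rM$ variables of the monomial with coefficient $\pm\Delta_*$. We get $\mathbf E|\det\mathcal V|^{-1/2}\le2^{rM}\Delta_*^{-1/2}$. By Markov's inequality, except with probability $2^{1-rM}$,
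$$|\det\mathcal V|\ge16^{-rM}\Delta_*,\qquad\prod_j(1+\|g_j\|_1)\le(2r+2)^{rM}.\tag{3.1}$$
Assume (3.1) from now on.

2. *Interpolation of a monomial.* Replace the column $(l',c')$ of $\mathcal V$ by $(g_{jc}y_j^l)_j$, where $l\ge M$, and expand again. Write $\mathsf h$ and $\mathsf e$ for the complete and elementary symmetric polynomials.

If $c=c'$, the factor $\Delta(S_c)$ is multiplied by a hook Schur polynomial. By Pieri's rule it is at most $\mathsf h_{l-M+1}\mathsf e_{M-1-l'}\le2^{l+M}$.

If $c\ne c'$, the sets $S=S_c$ and $S'=S_{c'}$ have sizes $M+1$ and $M-1$. The extra factor is $\mathsf h_{l-M}(S)\,\mathsf e_{M-1-l'}(S')\le2^{l+M}$. Lagrange's identity
$$\sum_{y\in S}\frac{y\prod_{y'\in S'}(y-y')}{\prod_{y''\in S\setminus y}(y-y'')}=1$$
shows that $\Delta(S)\Delta(S')\le(M+1)\Delta(S\setminus y)\Delta(S'\cup y)$ for some $y\in S$.

In both cases every coefficient of the expansion is at most $(M+1)2^{l+M}\Delta_*$. By Cramer's rule, the interpolant of $y^l$ times a coordinate vector has coefficients at most $C^M2^l$. This bound does not involve the spacing of the nodes.

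3. *Conclusion.* Let $\lambda\in[k,k+1]$. Expand $p$ in powers of $y$ and use Cauchy's estimates on $|z-k|\le k^\beta/2$. Since $\mathcal I$ reproduces degrees below $M$,
$$\|p(\lambda)-\mathcal Ip(\lambda)\|\le(Ck^{b-\beta})^M\max_{|z-\lambda|\le\lambda^\beta}\|p(z)\|.$$

In the expansion of a cofactor of $\mathcal V$ which omits the node $y_j$, one set $S'$ has size $M-1$ and carries an extra factor at most $2^M$. Moreover $\Delta(S')\le k^{(q+1)M}\Delta(S'\cup y_j)$. Hence $\|\mathcal Ip(\lambda)\|\le(Ck^{q+1})^M\|u[p]\|$.

These two bounds give (2.4), and the exceptional probabilities are summable in $k$. ∎

*Proof of Theorem 4.* The expectation of (2.2) has only countably many jumps, and every other $t$ is almost surely regular.

Fix $\epsilon>0$. Apply Lemma 5 to each $\eta=1/l$, with failure probability $\epsilon2^{-l}$. For each matrix we obtain an event $\mathcal G$, of probability at least $1-\epsilon$, on which the conclusion of Lemma 1 holds with nonrandom values of $R$.

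For almost every outcome, the proofs of Theorems 1 and 2 apply to the subsequence on which $\mathcal G$ occurs, whenever it is infinite. So each error, multiplied by the indicator of $\mathcal G$, tends to zero almost surely. As $\epsilon$ is arbitrary, this gives convergence in probability.

The subsequence is infinite with probability at least $1-\epsilon$, and any $r$ of the $\bar g_j$ are almost surely linearly independent. This gives the properties of $s_i$. ∎

## 4. Elliptic difference operators.

### 4.1. Statement.

Let $d\ge2$, and let $\Omega$ be a bounded Lipschitz domain, scaled so that $\bar\Omega\subset(0,1)^d$. Let $a$ be Lipschitz on $\mathbf R^d$ and bounded between positive constants, and let $a_{\max}$ be its maximum on $\bar\Omega$.

For $1/h$ an integer, $A$ acts on functions on $\Omega\cap h\mathbf Z^d$, extended by zero, and is defined by
$$(Au,u)=h^{-2}\sum_{\text{edges }yy'}a\Big(\frac{y+y'}2\Big)(u(y)-u(y'))^2+\sum_yV(y)u(y)^2.$$
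The potential is the same for all $h$:
$$V=V_0+\epsilon_0\sum_{k\in\mathbf Z^d}(1+|k|)^{-s}\xi_k\chi_k,\qquad\chi_k(y)=\cos(2\pi k\cdot y)+\sin(2\pi k\cdot y).$$
Here $V_0$ is any continuous function on $\bar\Omega$, and the $\xi_k$ are independent and uniform on $[-1,1]$. The numbers $\epsilon_0>0$ and $s>d$ are arbitrary, so the random term can be as small as desired in any given $C^l$ norm. After a shift, $V\ge1$. The start is Gaussian and independent of $V$.

**THEOREM 5.** *Let $h\to0$. Then $\delta\sim h/\sqrt{d\,a_{\max}}$, and the following hold in probability, jointly in the potential and the start.*

(a) *For every fixed $r$ and $i$, the conclusions of Theorem 4 hold. Here $H$ is the Dirichlet operator $-\operatorname{div}(a\nabla)+V$ on $\Omega$, and the initial data of the waves are $r$ independent white noises.*

(b) *For $r=1$, the conclusions of Theorem 3 hold with*
$$K=\frac{(4\pi)^{(1-d)/2}}{\Gamma((d+1)/2)}\int_\Omega a^{-d/2}.$$
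*In particular, if $\varepsilon=\varepsilon(h)\to0$ and $\log(1/\varepsilon)\le N^\varrho$ with $\varrho<1$, then*
$$n_i(\varepsilon)\sim C_*N^{1/d}\Big(\log\frac1\varepsilon\Big)^{1-1/d},\qquad C_*=\sqrt{d\,a_{\max}}\,\Big(\frac K{|\Omega|}\Big)^{1/d}\Big(\frac d{d-1}\Big)^{1-1/d}.$$

For $d=2$ and $a=1$ we have $K=|\Omega|/\pi$ and $\delta\sim h/\sqrt2$, which gives (1.1).

### 4.2. Counting the eigenvalues.

**LEMMA 6.** *For every value of the $\xi_k$, conditions* (H1), (H4a) *and* (H4b) *hold, with $\alpha=1/4$ and*
$$\kappa=\frac{(4\pi)^{-d/2}}{\Gamma(d/2+1)}\int_\Omega a^{-d/2}.$$
*Moreover $h^2\Lambda\to4d\,a_{\max}$.*

*Proof.* We use Dirichlet–Neumann bracketing. Put
$$F(x)=\operatorname{vol}\Big\{y\in[0,1]^d:\sum_l4\sin^2\frac{\pi y_l}2\le x\Big\},\qquad\Phi(\lambda)=h^{-d}\int_\Omega F\Big(\frac{h^2\lambda}{a(y)}\Big)dy.$$
For $1\le\lambda\le Ch^{-2}$, divide the grid into cubes of $M^d$ points, where $M=\lceil\lambda^{-1/4}/h\rceil$.

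To bound $\mathcal N(\lambda)$ above, delete the edges between cubes and allow arbitrary values on all cubes meeting $\Omega$. To bound it below, keep only the cubes inside $\Omega$, and require $u$ to vanish on the first layer of each in every direction.

The Laplacians of these cubes have the eigenvalues $h^{-2}\sum_l4\sin^2(\pi k_l/2M)$, with $0\le k_l<M$ and $1\le k_l<M$ respectively. By monotonicity in each $k_l$, the number not exceeding $x/h^2$ is $M^dF(x)+O(1+(M\sqrt x)^{d-1})$.

Freezing $a$ on a cube and dropping $V$ changes $\lambda$ by $O(\lambda^{3/4})$. The boundary cubes have total volume $O(\lambda^{-1/4})$. Hence
$$\Phi(\lambda-C\lambda^{3/4})-C\lambda^{d/2-1/4}\le\mathcal N(\lambda)\le\Phi(\lambda+C\lambda^{3/4})+C\lambda^{d/2-1/4}.\tag{4.1}$$

We have $\Phi(\lambda)=\kappa\lambda^{d/2}(1+O(h^2\lambda))$ and $h^2\Lambda\le4d\,a_{\max}+O(h)$. So (4.1) gives (H4a), and with it $j\le C\lambda_j^{d/2}$.

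Next, $F'$ is the $d$-fold convolution of the arcsine density of $(0,4)$, which is at least $(2\pi\sqrt x)^{-1}$ there. Thus $F'(x)\ge c_\eta x^{d/2-1}$ for $0<x\le4d-\eta$. Integrating over the part of $\Omega$ where $a$ is close to $a_{\max}$, we get
$$\Phi'(\lambda)\ge c_\eta\lambda^{d/2-1}\qquad\text{for }h^2\lambda\le(1-\eta)\,4d\,a_{\max}.$$
With (4.1), this gives (H4b) and the limit of $h^2\Lambda$.

The convergence $\lambda_j\to\mu_j$ follows by the classical argument of [4]. Sampling functions of $C_c^\infty(\Omega)$ gives $\limsup\lambda_j\le\mu_j$. Conversely, grid functions of bounded energy are precompact in $L^2$, and the energy is lower semicontinuous. Their limits lie in $H^1(\mathbf R^d)$ and vanish off $\bar\Omega$, so they belong to $H_0^1(\Omega)$ because $\Omega$ is Lipschitz. The minimax principle then gives $\liminf\lambda_j\ge\mu_j$. ∎

### 4.3. Separation of the eigenvalues.

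The next lemma is a quantitative form of generic simplicity [22]. It plays the part of Minami's estimate [16], but for one continuous random potential and uniformly in the mesh.

**LEMMA 7.** *For $E\ge1$ and $\epsilon>0$,*
$$\mathbf P\{\lambda_{j+1}\le E\text{ and }\lambda_{j+1}-\lambda_j<\epsilon\text{ for some }j\}\le C\epsilon E^{2d+s},$$
*where $C$ does not depend on $h$.*

*Proof.* The $\chi_k$ span all grid functions, so the diagonal of $A$ has an absolutely continuous law. The discriminant is a nonzero polynomial in this diagonal. Hence the spectrum is almost surely simple.

Fix $j$, and write $\gamma=\lambda_{j+1}-\lambda_j$, $\phi=\phi_j$ and $\psi=\phi_{j+1}$.

1. *Each Fourier coefficient is small on average.* Vary only the coefficient of $\chi_k$ in $V$, and denote derivatives with respect to it by primes. The sums $S_l=\lambda_1+\cdots+\lambda_l$ are concave, and $|S_l'|\le\sqrt2\,l$. Perturbation theory gives, apart from finitely many points,
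$$\gamma'=(\chi_k,\psi^2-\phi^2),\qquad-S_j''\ge2(\chi_k,\phi\psi)^2/\gamma.$$
The second relation yields $\int_{\gamma<\epsilon}(\chi_k,\phi\psi)^2\le C\epsilon j$.

Since $\gamma=S_{j+1}-2S_j+S_{j-1}$, the total variation of $\gamma'$ is at most $Cj$. Integration by parts yields
$$\int_{\gamma<\epsilon}(\gamma')^2=\int(\min(\gamma,\epsilon))'\,\gamma'\le C\epsilon j.$$
So the grid function $w=(\phi+\sqrt{-1}\,\psi)^2$ satisfies
$$\mathbf E\big[\mathbf 1_{\gamma<\epsilon}\,|(\chi_k,w)|^2\big]\le C\epsilon j(1+|k|)^s.\tag{4.2}$$

2. *The low coefficients cannot all be small.* Regard $w$ as a function on the periodic grid of the unit cube. Since $|w|=\phi^2+\psi^2$, we have $\|w\|_1=2$. If $\lambda_{j+1}\le E$, the energy bound and the Cauchy–Schwarz inequality give $\|w(\cdot+y)-w\|_1\le C|y|\sqrt E$ for every grid vector $y$.

Let $\tilde w$ be the convolution of $w$ with the product Fejér kernel of order $J$, or $\tilde w=w$ if $J>1/(2h)$. This kernel is a probability distribution with first moment $O(J^{-1/2})$. Hence $\|\tilde w\|_1\ge1$ for a suitable $J\le CE$. Parseval's identity now gives
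$$\sum_{|k|_\infty\le J}|(\chi_k,w)|^2\ge h^{-d}\|\tilde w\|_2^2\ge\|\tilde w\|_1^2\ge1.$$

Summing (4.2) over these $k$ and over $j\le CE^{d/2}$ proves the lemma. ∎

*Proof of Theorem 5.* Put $q=2d+s+1$. Apply Lemma 7 with $E=2^l$ and $\epsilon=c_0E^{-q}$, and sum over $l$. For each $h$, with probability at least $1-Cc_0$,
$$\lambda_{j+1}-\lambda_j\ge c_0(2\lambda_{j+1})^{-q}\quad\text{for all }j.$$
With at least the same probability this holds for infinitely many $h$. Since $c_0$ is arbitrary, the $\mu_j$ are almost surely simple.

Along the subsequence where the gap bound holds, Lemma 6 shows that (H1) and (H4), and therefore (H2), are satisfied. Condition on $V$ and apply Theorems 3 and 4 to this subsequence. Then let $c_0\to0$, as in the proof of Theorem 4. The value of $C_*$ follows from (2.10) and $Nh^d\to|\Omega|$. ∎

*Example.* On the unit cube with $a=1$, Theorem 4 applies without any random term in $V$. In particular it applies to the Laplacian itself.

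The eigenvalues of the difference Laplacian are sums of $d$ numbers $x_k=4h^{-2}\sin^2(\pi kh/2)$, and $\sqrt{x_{k+1}}-\sqrt{x_k}\le\pi$. Given a large $\lambda\le2d/h^2$, choose $d-1$ equal terms so as to leave a remainder between $x_1$ and $C\sqrt\lambda$. The last term can be chosen within $C\lambda^{1/4}$ of this remainder. The upper half of the spectrum follows by symmetry, and a continuous $V$ moves each eigenvalue by $O(1)$. So the gaps near $\lambda$ are $O(\lambda^{1/4})$, and (H2) holds with $b=7/8$.

## 5. Conclusion.

For the matrices considered here, the errors of both methods have limits as functions of the time $n\delta$, and these limits are given by a wave equation. At fixed accuracy the number of steps is $O(\sqrt\Lambda)$, without the factor $\log N$ of the classical bounds. Under (H4), at high accuracy, the single vector method needs $(\log1/\varepsilon)^{1-1/d}$ in place of $\log1/\varepsilon$, and the Weyl constant takes the place of the gap.

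Three restrictions remain. The rate in Theorem 3 is proved only for $r=1$. We have not excluded a countable set of exceptional times $t$, although they do not affect the numbers of steps. On general domains, the separation of the eigenvalues is obtained only with a random term in the potential.
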